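\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\A{\mathcal{A}}
\newcommand\Cc{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\X{\mathcal{X}}
\newcommand\Ex{\mathbb{E}}
\newcommand\err{\mathrm{err}}
\newcommand\dis{\mathrm{dis}}
\newcommand\Prs{\operatorname{Pr}^{+}}
\newcommand\Rel{\A_{\mathrm{Relabel}}}
\newcommand\Agn{\A_{\mathrm{Agnostic}}}

\title{A Simple Private Realizable-to-Agnostic Transformation\\ with Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

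\begin{abstract}
Li, Wang and Ye showed that an $(\varepsilon,\delta)$-differentially private realizable learner for a class of VC dimension $d$ can be made agnostic with $\widetilde O(d/(\alpha\varepsilon)+d/\alpha^2)$ further examples, where $\alpha$ is the error parameter. Their proof uses a two-term score function and two privacy analyses. It also imports a privacy theorem for resampling, the realizable VC bound, and the generalization theorem for differential privacy.

We give a short proof that uses none of these three results. The algorithm represents each labeling of a subsample by the \emph{best} concept inducing it, so that inserting a point never removes a candidate. One elementary lemma about inserting a point then yields both privacy and generalization, for proper and improper learners alike. We obtain the same sample complexity, and the term $\delta n$ in the failure probability improves to $\delta/(\alpha\varepsilon)$.
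\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS,DKMMN} limits the influence that one person's record can have on the output of an algorithm. Private learning~\cite{KLNRS} imposes this limit on a learner for a concept class $\Cc$. In the \emph{realizable} setting, the learner is promised that a member of $\Cc$ explains all the labels. In the \emph{agnostic} setting there is no promise, and the learner competes with the best member of $\Cc$.

The second problem reduces to the first by relabeling~\cite{BNS,ABMS}: choose a concept that fits the data well, overwrite the labels with its predictions, and call the realizable learner. The choice of the concept costs a constant amount of privacy. Lowering this cost to $\varepsilon$ by plain subsampling multiplies the $d/\alpha^2$ examples needed for agnostic learning by $1/\varepsilon$. Here $d$ is the VC dimension of $\Cc$ and $\alpha$ is the error parameter. Li, Wang and Ye~\cite{LWY} removed that factor by letting the examples outside the subsample score the candidate concepts.

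Their analysis has several layers, especially when the learner is improper. The relabeling concept is not private, so the generalization theorem for DP does not apply to it. They therefore introduce an auxiliary algorithm with a surrogate concept, prove that this algorithm is private too, and return to the original concept through VC bounds. We show that a different choice of candidates makes these steps unnecessary.

\subsection{Results}

We reprove the main theorem of~\cite[Theorem 3.6]{LWY} with a smaller failure probability.

\begin{theorem}[Informal Version of Theorem~\ref{thm:trans}]
Let $\varepsilon\le O(1)$. Any $(\varepsilon,\delta)$-differentially private realizable learner for $\Cc$ with error $\alpha$, failure probability $\beta$ and sample complexity $m$ yields an $(\varepsilon,\delta)$-differentially private agnostic learner with excess error $19\alpha$, failure probability $4\beta+\delta/(\alpha\varepsilon)$ and sample complexity $n=O(m)+\widetilde O(d/(\alpha\varepsilon)+d/\alpha^2)$. Properness is preserved.
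\end{theorem}

The sample complexity is that of~\cite{LWY}, logarithmic factors included. The failure probability there is $O(\beta+\delta n)$, and $n\ge 1/(\alpha\varepsilon)$.

The proof rests on Lemma~\ref{lem:insert}, which says that inserting a point into the subsample changes probabilities by a factor of at most $4$, up to an additive term proportional to $\delta$. For the output hypothesis this holds in both directions, which gives privacy. In one direction it holds even jointly with the relabeling concept, which gives generalization by a short recursion. The only results we import are Sauer's lemma, the agnostic VC bound, and the basic properties of the exponential mechanism. All three are also used in~\cite{LWY}.

\subsection{Related Work}

\paragraph{Realizable-to-agnostic transformation:}
Relabeling is due to Beimel, Nissim and Stemmer~\cite{BNS}, as is the use in its privacy analysis of the fact that a labeling has at most two extensions to a new point. Alon, Beimel, Moran and Stemmer~\cite{ABMS} extended it to improper learners. Their algorithm for composed classes scores a candidate by its best completion, which is similar in spirit to our score. Drawing candidates from a subsample while scoring them on a larger dataset appears in Dagan and Feldman~\cite{DF}. Running a PAC learner on draws with replacement from a private dataset comes from Bun, Nissim, Stemmer and Vadhan~\cite{BNSV}.

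The closest work is~\cite{LWY}. We keep the outline of its algorithm, and its idea of proving privacy by exchanging a sampled example with an unsampled one. Its theorem has since been applied to Littlestone classes by Moran and Yan~\cite{MY}. Yu, Deng and Liu~\cite[Proposition 3.4]{YDL} give a direct relabeling argument with accuracy, confidence and $\varepsilon$ held constant. We know of no proof other than that of~\cite{LWY} which gives the full dependence on these parameters.

\paragraph{Generalization from stability:}
High-probability generalization bounds for private algorithms were established in~\cite{DFHPRR,BNSSSU}. Our recursion has two close relatives. Mahloujifar, Melis and Chaudhuri~\cite{MMC} use permutation symmetry to obtain a recursion on the number of correct guesses in a privacy audit. Dharangutte and Sanyal~\cite[Section 2.4]{DS} grow a sample one example at a time, and use a score that is monotone under deletion to show that overfitting hypotheses lose weight geometrically. Our contribution is the observation that nested candidate sets make an argument of this kind applicable to the non-private relabeling concept.

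\section{Preliminaries}

Fix a nonempty class $\Cc$ of functions from $\X$ to $\{0,1\}$ with finite VC dimension $d$. Datasets are sequences, and $T{\circ}x$ is $T$ with $x$ appended. For an unlabeled dataset $U$, we write $U^h$ for $U$ labeled by $h$. For a distribution $\D$ on $\X\times\{0,1\}$ with marginal $\D_\X$, put
\[
\err_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y],\qquad
\dis_{\D_\X}(g,h)=\Pr_{x\sim\D_\X}[g(x)\neq h(x)].
\]
A dataset in the subscript stands for the uniform distribution on its entries. As in~\cite{LWY}, we suppress the usual measurability conditions (see also Appendix~\ref{app:ties}).

\begin{definition}[PAC and Agnostic Learning]
An algorithm is an $(\alpha,\beta)$-\emph{agnostic learner} for $\Cc$ with sample complexity $m$ if, for every $\D$, its output $g$ on $m$ i.i.d.\ examples from $\D$ satisfies $\err_\D(g)\le\inf_{c\in\Cc}\err_\D(c)+\alpha$ with probability at least $1-\beta$. An $(\alpha,\beta)$-\emph{PAC learner} must meet this requirement only when some $c\in\Cc$ has $\err_\D(c)=0$. A learner is \emph{proper} if its output always lies in $\Cc$.
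\end{definition}

Let $\Pi_\Cc(T)$ be the set of labelings that members of $\Cc$ induce on an unlabeled dataset $T$. We need two classical facts from learning theory.

\begin{lemma}[Sauer's Lemma~\cite{Sauer}]\label{lem:sauer}
If $|T|=k$, then $|\Pi_\Cc(T)|\le\sum_{i=0}^d\binom ki$.
\end{lemma}

\begin{lemma}[Agnostic Generalization Bound~\cite{Tal}]\label{lem:vc}
There is a universal constant $C_0$ with the following property. Let $\alpha,\beta\in(0,1/2]$, and let $W$ consist of at least $C_0(d+\ln(1/\beta))/\alpha^2$ i.i.d.\ examples from $\D$. Then, with probability at least $1-\beta$, every $c\in\Cc$ has $|\err_W(c)-\err_\D(c)|\le\alpha$.
\end{lemma}

Two datasets of equal length are \emph{neighboring} if they differ in at most one position.

\begin{definition}[Differential Privacy~\cite{DMNS,DKMMN}]
An algorithm $\A$ is $(\varepsilon,\delta)$-\emph{differentially private} if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta$ for all neighboring $S,S'$ and all sets $O$ of outputs.
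\end{definition}

A shift absorbs $\delta$. Fix $\varepsilon>0$ and $\delta\ge0$, and put
\[
\kappa=\frac{\delta}{e^\varepsilon-1}\le\frac\delta\varepsilon,\qquad \Prs[\,\cdot\,]=\Pr[\,\cdot\,]+\kappa .
\]
Then $(\varepsilon,\delta)$-differential privacy is exactly the inequality $\Prs[\A(S)\in O]\le e^\varepsilon\Prs[\A(S')\in O]$. Iterating it gives the usual group privacy bound: if $S$ and $S'$ differ in at most $j$ positions, then
\begin{equation}\label{eq:group}
e^{-\varepsilon j}\Prs[\A(S)\in O]\le\Prs[\A(S')\in O]\le e^{\varepsilon j}\Prs[\A(S)\in O].
\end{equation}
Like $\Pr$, the quantity $\Prs$ can be computed by conditioning and averaging.

\begin{lemma}[Exponential Mechanism~\cite{MT}]\label{lem:exp}
Let $\Sigma$ be a finite set, and suppose that for each $\sigma\in\Sigma$ the score $q(W,\sigma)$ differs by at most $1$ between neighboring datasets $W$. Drawing $\sigma$ with probability proportional to $\exp(-\varepsilon q(W,\sigma)/4)$ is $(\varepsilon/2,0)$-differentially private. With probability at least $1-\beta$, the score of $\sigma$ exceeds the minimum by at most $(4/\varepsilon)\ln(|\Sigma|/\beta)$.
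\end{lemma}

\section{The Transformation}

Throughout this section, $\A$ is an $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for $\Cc$ with sample complexity $m$. We assume $\alpha,\beta\le1/2$, since otherwise the accuracy guarantee we seek is vacuous. The transformation has two integer parameters,
\begin{equation}\label{eq:param}
r=\lceil 32/\varepsilon\rceil\qquad\text{and}\qquad k\ge\max\{2,\;2(e^\varepsilon-1)m\}.
\end{equation}

We first describe the candidates. Let $T$ be an unlabeled dataset and $W$ a labeled one. Rank the concepts by increasing $\err_W$, breaking ties by a fixed well-ordering of $\Cc$. Since $\err_W$ takes finitely many values, every nonempty set of concepts has a first member in this ranking. Partition $\Cc$ into \emph{cells} according to the labeling induced on $T$, and let
\[
H(T)=\{\text{the first concept of each cell}\}.
\]
The dependence on $W$ is left implicit. In~\cite{BNS,LWY} each cell has an arbitrary representative. Taking the first one has two benefits: $H(T)$ contains a minimizer of $\err_W$, and $H(T)\subseteq H(T{\circ}x)$.

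Algorithm~\ref{alg:relabel} selects a candidate $h$ and runs $\A$ on points labeled by it. Its output distribution does not depend on the order of the entries of $T$ or of $W$. Algorithm~\ref{alg:agnostic} is the agnostic learner.

\begin{algorithm}[ht]
\caption{$\Rel$}\label{alg:relabel}
\DontPrintSemicolon
\KwInput{Unlabeled dataset $T$, labeled dataset $W$}
Draw $h\in H(T)$ with probability proportional to $w(h)=\exp(-\varepsilon|W|\,\err_W(h)/4)$\;
Form $U$ by drawing $m$ entries of $T$ independently and uniformly, with replacement\;
Compute $g=\A(U^h)$ and return the pair $(h,g)$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Agn$}\label{alg:agnostic}
\DontPrintSemicolon
\KwInput{Labeled dataset $S$ of size $n=(r+1)k$}
Cut $S$ into $k$ consecutive blocks of size $r+1$, and pick one example from each block independently and uniformly\;
Let $T$ be the $k$ picked points without their labels, and $W$ the other $rk$ examples\;
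Compute $(h,g)=\Rel(T,W)$ and output only $g$\;
\end{algorithm}

The following lemma is the only place where the privacy of $\A$ is used.

\begin{lemma}[Inserting a Point]\label{lem:insert}
Fix $W$, an unlabeled dataset $T$ with $|T|\ge k-1$, and a point $x$. For a set $E$ of pairs $(h,g)$, write $\mu_T(E)=\Prs[\Rel(T,W)\in E]$. Then
\begin{enumerate}
\item[(a)] $\mu_T(E)\le4\mu_{T\circ x}(E)$ for every $E$;
\item[(b)] $\mu_{T\circ x}(E)\le4\mu_T(E)$ if membership in $E$ depends only on $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed $h\in\Cc$, let $\varphi_T(h)=\Prs[(h,\A(U^h))\in E]$, where $U$ consists of $m$ uniform draws from $T$. Then
\begin{equation}\label{eq:ratio}
\mu_T(E)=\frac{\sum_{h\in H(T)}w(h)\varphi_T(h)}{\sum_{h\in H(T)}w(h)}.
\end{equation}

First consider the effect of $x$ on $\varphi$. To obtain $m$ uniform draws from $T{\circ}x$, take $U$ and overwrite each entry by $x$ independently with probability $p=1/(|T|+1)\le1/k$. The number $K$ of overwritten entries is independent of $U$. By~\eqref{eq:param},
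\[
\Ex[e^{\varepsilon K}]=(1+p(e^\varepsilon-1))^m\le e^{1/2}\le 2,
\]
and so $\Ex[e^{-\varepsilon K}]\ge1/2$ by Jensen's inequality. Applying~\eqref{eq:group} with $j=K$ and averaging gives
\begin{equation}\label{eq:phi}
\tfrac12\varphi_T(h)\le\varphi_{T\circ x}(h)\le2\varphi_T(h)\qquad\text{for every }h\in\Cc.
\end{equation}

Next consider the effect of $x$ on the candidates. It splits each cell into at most two parts, and the first concept of the cell stays first in its own part. Hence $H(T{\circ}x)$ consists of $H(T)$ together with at most one new concept $h'$ for each $h\in H(T)$, where $h'$ agrees with $h$ on $T$ and $w(h')\le w(h)$. In particular, the denominator of~\eqref{eq:ratio} is multiplied by a factor between $1$ and $2$.

Every term of the numerator survives, and by~\eqref{eq:phi} it keeps at least half its value. This proves~(a). In case~(b), $U^{h'}=U^h$ implies $\varphi_T(h')=\varphi_T(h)$. By~\eqref{eq:phi}, each of $h$ and $h'$ then contributes at most $2w(h)\varphi_T(h)$ to the new numerator, which is thus at most four times the old one.
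\end{proof}

Privacy follows because any given example is rarely picked.

\begin{lemma}[Privacy of $\Agn$]\label{lem:priv}
$\Agn$ is $(\varepsilon,\delta)$-differentially private.
\end{lemma}

\begin{proof}
For fixed $T$, the output $g$ depends on $W$ only through the labeling $\sigma\in\Pi_\Cc(T)$ that $h$ induces. This labeling is drawn by the exponential mechanism with score
\begin{equation}\label{eq:score}
q(W,\sigma)=\min\{|W|\,\err_W(c): c\in\Cc\text{ induces }\sigma\text{ on }T\},
\end{equation}
which changes by at most $1$ when one entry of $W$ is replaced. Such a replacement therefore multiplies $\Pr[g\in O]$, and hence $\Prs[g\in O]$, by at most $e^{\varepsilon/2}$, for any set $O$.

Let $S,S'$ be neighboring. Number the examples of the block where they differ as $z_0,z_1,\dots,z_r$ in $S$ and $z_0',z_1,\dots,z_r$ in $S'$, and write $z_i=(x_i,y_i)$. Condition on the picks in the other $k-1$ blocks. Let $a_i$ and $a_i'$ be the values of $\Prs[g\in O]$ on $S$ and $S'$ when example $i$ of this block is picked. For every $i\ge1$ we claim that
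\[
a_i\le e^{\varepsilon/2}a_i'\qquad\text{and}\qquad a_0\le16e^{\varepsilon/2}a_i'.
\]
In the first inequality, the two runs have the same $T$ and neighboring $W$. For the second, start from the run defining $a_0$. Remove $x_0$ from $T$, insert $x_i$ into $T$, and replace $z_i$ by $z_0'$ in $W$. The result is the run defining $a_i'$. The three steps cost factors of $4$, $4$ and $e^{\varepsilon/2}$, by Lemma~\ref{lem:insert}(b), Lemma~\ref{lem:insert}(a) and the previous paragraph.

Averaging the second inequality over $i\ge1$ and using $16/r\le\varepsilon/2$, we get
\[
\sum_{i=0}^ra_i\le e^{\varepsilon/2}\Big(1+\frac{16}{r}\Big)\sum_{i=1}^ra_i'\le e^\varepsilon\sum_{i=0}^ra_i'.
\]
Dividing by $r+1$ and averaging over the other picks gives $\Prs[\Agn(S)\in O]\le e^\varepsilon\Prs[\Agn(S')\in O]$.
\end{proof}

We turn to utility. The PAC guarantee makes $g$ close to $h$ on $T$, and we need the two to be close on the population. Part~(a) of Lemma~\ref{lem:insert} gives this directly, because it allows events that involve $h$.

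\begin{claim}\label{cla:gen}
Fix $W$, draw $T\sim\D_\X^k$, and let $(h,g)=\Rel(T,W)$. Then
\[
\Pr\big[\dis_T(g,h)\le\alpha\ \text{ and }\ \dis_{\D_\X}(g,h)>16\alpha\big]\le2^{-\lfloor\alpha k\rfloor}+\kappa/\alpha.
\]
\end{claim}

\begin{proof}
Let $t=\lfloor\alpha k\rfloor$. For a dataset $T$ of size $k+j$, call a pair $(h,g)$ \emph{bad for $T$} if $\dis_{\D_\X}(g,h)>16\alpha$ but $g$ and $h$ disagree on at most $t+j$ entries of $T$. Let $p_j$ be the probability that $\Rel(T,W)$ is bad for $T$ when $T\sim\D_\X^{k+j}$. We must bound $p_0$.

Let $0\le j<t$, and draw $T\sim\D_\X^{k+j}$ and $x\sim\D_\X$ independently. Let $E$ be the set of pairs that are bad for $T$ and disagree at $x$. Then
\[
16\alpha\,p_j\;\le\;\Pr[\Rel(T,W)\in E]\;\le\;4\Pr[\Rel(T{\circ}x,W)\in E]+3\kappa\;\le\;8\alpha\,p_{j+1}+3\kappa.
\]
The first inequality holds because $x$ is independent of $T$ and of the run on $T$. The second is Lemma~\ref{lem:insert}(a), applied for each value of $(T,x)$. For the third, note that a pair in $E$ is bad for $T{\circ}x$ and disagrees at its last entry. By symmetry, the probability that $\Rel(T{\circ}x,W)$ is bad for $T{\circ}x$ and disagrees at a given entry is the same for all $k+j+1$ entries. These probabilities sum to at most $(t+j+1)p_{j+1}\le 2\alpha k\,p_{j+1}$, so each is at most $2\alpha\,p_{j+1}$.

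Thus $p_j\le p_{j+1}/2+\kappa/(2\alpha)$. Iterating from $p_t\le1$ gives $p_0\le2^{-t}+\kappa/\alpha$.
\end{proof}

\begin{lemma}[Utility of $\Agn$]\label{lem:util}
Suppose that, in addition to~\eqref{eq:param},
\begin{equation}\label{eq:size}
k\ge\frac{d\ln(1/\alpha)+2\ln(2/\beta)}{\alpha}\qquad\text{and}\qquad rk\ge C_0\cdot\frac{d+\ln(1/\beta)}{\alpha^2}.
\end{equation}
Then $\Agn$ is a $(19\alpha,\,4\beta+\delta/(\alpha\varepsilon))$-agnostic learner for $\Cc$.
\end{lemma}

\begin{proof}
The picks do not depend on the data, so $T\sim\D_\X^k$ and $W\sim\D^{rk}$ are independent. Lemma~\ref{lem:sauer} gives $\alpha^d|\Pi_\Cc(T)|\le\sum_i\binom ki\alpha^i\le e^{\alpha k}$, and therefore $\ln(|\Pi_\Cc(T)|/\beta)\le2\alpha k$. The smallest value of the score~\eqref{eq:score} is $|W|\min_{c\in\Cc}\err_W(c)$. By Lemmas~\ref{lem:vc} and~\ref{lem:exp}, with probability at least $1-2\beta$,
\[
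\err_\D(h)\le\err_W(h)+\alpha\le\min_{c\in\Cc}\err_W(c)+\frac{8\alpha k}{\varepsilon rk}+\alpha\le\inf_{c\in\Cc}\err_\D(c)+3\alpha.
\]

Given $T$ and $h$, the dataset $U^h$ is an i.i.d.\ sample from the uniform distribution on $T^h$, which is realizable. Hence $\dis_T(g,h)\le\alpha$ with probability at least $1-\beta$. Since $2^{-\lfloor\alpha k\rfloor}\le\beta$ and $\kappa\le\delta/\varepsilon$, Claim~\ref{cla:gen} shows that $\dis_{\D_\X}(g,h)\le16\alpha$ with probability at least $1-2\beta-\delta/(\alpha\varepsilon)$. The lemma follows from a union bound and $\err_\D(g)\le\err_\D(h)+\dis_{\D_\X}(g,h)$.
\end{proof}

It remains to choose $k$.

\begin{theorem}\label{thm:trans}
Let $0<\varepsilon\le O(1)$, and let $\A$ be an $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity $m$ for a class $\Cc$ of VC dimension $d$. Then $\Cc$ has an $(\varepsilon,\delta)$-differentially private $(19\alpha,\,4\beta+\delta/(\alpha\varepsilon))$-agnostic learner with sample complexity
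\[
n=O\left(m+\frac{d\log(1/\alpha)+\log(1/\beta)}{\alpha\varepsilon}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
\]
Its failure probability is in particular at most $4\beta+\delta n$, and it is proper whenever $\A$ is.
\end{theorem}

\begin{proof}
Run $\Agn$ with the least integer $k$ satisfying~\eqref{eq:param} and~\eqref{eq:size}. Lemmas~\ref{lem:priv} and~\ref{lem:util} give privacy and accuracy. Since $\varepsilon\le O(1)$, we have $r=\Theta(1/\varepsilon)$ and $e^\varepsilon-1=O(\varepsilon)$, so $n=(r+1)k$ obeys the stated bound. Also $n\ge rk\ge1/(\alpha\varepsilon)$, so $\delta/(\alpha\varepsilon)\le\delta n$. Finally, every output of $\Agn$ is an output of $\A$.
\end{proof}

\appendix
\section{Discussion on the Tie-Breaking Rule}\label{app:ties}

The well-ordering of $\Cc$ adds no measurability assumption, even when $\Cc$ is uncountable. By~\eqref{eq:score}, the output distribution of $\Agn$ does not depend on it. The privacy proof involves only finitely many candidates, and so does the utility proof when $\D$ has finite support.

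The guarantee for finite supports extends to every $\D$ by an argument that refers only to the output $g$. Draw $Z\sim\D^N$, and run $\Agn$ on $n$ uniform draws from $Z$. As $N\to\infty$, the drawn positions are distinct with probability tending to $1$. Conditioned on this, the input has distribution $\D^n$ and the other $N-n$ entries of $Z$ are independent of $g$. By Chebyshev's inequality, $\err_Z(g)-\err_\D(g)$ tends to $0$ in probability, and so does $\err_Z(c)-\err_\D(c)$ for each fixed $c\in\Cc$. The guarantee for the uniform distribution on $Z$ therefore gives, for every $\eta>0$,
\[
\Pr_{S\sim\D^n}\big[\err_\D(\Agn(S))>\err_\D(c)+\eta+19\alpha\big]\le4\beta+\frac{\delta}{\alpha\varepsilon}.
\]
Letting $\err_\D(c)+\eta$ decrease to $\inf_{c\in\Cc}\err_\D(c)$ yields the guarantee for $\D$.

\end{document}
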